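# How Many Local Steps Is a Round Worth? The Round Complexity of Federated Zeroth-Order Optimization under a Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated *zeroth-order optimization* (ZOO) uses local steps to save communication, and client heterogeneity limits how many of these steps are useful. Shu et al. modeled the clients as samples of a *Gaussian process* (GP) and used its posterior to correct the local steps. We determine how much any correction can achieve under such a prior. Consider $N$ clients with correlated squared exponential GP samples in dimension $d\to\infty$, relative gradient heterogeneity $G$, and $O(d)$ noisy queries each. As $\epsilon\to0$, the number of rounds needed to come within $\epsilon$ of the best attainable normalized value is

$$\Theta\!\left(\frac{\ln(1+G)}{\epsilon\,\ln N}\right).$$

The implied constants are absolute, and both tend to $4$ as $N$ grows. The lower bound holds for every algorithm, with unrestricted messages and computation. The upper bound is attained by our *federated amplified Lanczos* (FedAL) algorithm. We also show that, for any fixed $G$, one round suffices when there are enough clients.

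## 1 Introduction

In federated ZOO, clients optimize the average of functions that they can only evaluate, and they synchronize through a server [1, 2]. Synchronization is expensive, so each client takes several steps per round [3]. When the local functions differ, these steps drift away from those of a centralized method. SCAFFOLD [4] corrects the drift with a fixed vector. FZooS [1] assumes that the local functions are GP samples and corrects it with posterior gradient surrogates.

These works leave open *how many local steps the best possible correction can make useful*. The analysis in [1] gives upper bounds only, and it assumes that the posterior uncertainty contracts geometrically. The standard multi-round lower bounds [5, 6, 7] use worst-case functions, so they do not apply to GP samples. They also restrict the form of the iterates, which excludes methods that exchange surrogate models.

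We answer this question for the squared exponential prior in high dimension. The answer is

$$\Lambda\triangleq\frac{\ln N}{\ln(1+G)}$$

local steps per round. Firstly, we replace the random functions by a deterministic limit (Sec. 3.1). In this limit, the server can recover a centralized step from the corresponding local steps up to depth about $\Lambda$ (Sec. 3.2). Secondly, we use this recovery to build FedAL (Sec. 4) and compute its rate (Sec. 5.1). Thirdly, we prove that no algorithm improves on this rate by more than a constant factor, and that this factor tends to one for many clients (Secs. 5.2 and 5.3). The lower bound is the main technical contribution.

## 2 Problem Setup and Notations

**Functions.** Let $\mathcal X=[-\frac12,\frac12]^d$, $k(x,y)=e^{-|x-y|^2/2}$ and $N\ge2$. Let $(f_c)_{c\in\mathbb R^N}$ be centered Gaussian fields with

$$\mathbb E f_c(x)f_{c'}(y)=\langle c,c'\rangle k(x,y).$$

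Client $i$ holds $f_i\triangleq f_{c_i}$, where $c_1,\dots,c_N$ are unit vectors with pairwise inner product $\chi\in[0,1)$. So each $f_i\sim\mathcal{GP}(0,k)$ is a shared sample plus an independent private one. The global function is

$$F\triangleq\frac1N\sum_i f_i=\rho f_{c_0},\qquad \rho^2\triangleq\frac{1+(N-1)\chi}{N},$$

where $c_0$ is a unit vector with $\langle c_0,c_i\rangle=\rho$. We always abbreviate the subscript $c_i$ to $i$, including $i=0$. Heterogeneity is measured by

$$G\triangleq\frac{\mathbb E|\nabla f_i(x)-\nabla F(x)|^2}{\mathbb E|\nabla F(x)|^2}=\rho^{-2}-1\in(0,N-1].$$

This is a relative, mean-square version of the parameter in [1]. Independent clients have $G=N-1$, and $\Lambda\ge1$ in all cases.

**Algorithms.** A query by client $i$ at $x\in\mathcal X$ returns $f_i(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, for a fixed $\sigma>0$. In each round, every client queries adaptively. It may use a shared random seed, its own answers, and all answers of all clients from earlier rounds. After $R$ rounds, the server outputs $\hat x\in\mathcal X$ using all answers.

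**Performance.** We maximize $F$, which is equivalent to minimizing it by symmetry. Define

$$V_R\triangleq\sup_{\alpha<\infty}\ \limsup_{d\to\infty}\ \sup\ \frac{\mathbb EF(\hat x)}{\rho\sqrt d},$$

where the inner supremum is over $R$-round algorithms with at most $\alpha d$ queries per client. We will prove that $V_R$ increases to $2$. The round complexity is therefore

$$R(\epsilon)\triangleq\min\{R:V_R\ge2-\epsilon\}.$$

We write $\mathcal H$ for the reproducing kernel Hilbert space of $k$, set $\Phi(x)=k(x,\cdot)$, and let $Q_A$ be the orthogonal projection onto a subspace $A$ of the input space.

## 3 Framework and Challenges for Local Steps

### 3.1 A Deterministic Limit

Let $\mathcal Y$ be a separable infinite-dimensional Hilbert space, and let $\mathcal H(\mathcal Y)$ be the space of the same kernel on $\mathcal Y$. Fix a linear isometry $\iota:\mathbb R^N\otimes\mathcal H(\mathcal Y)\to\mathcal Y$ whose range has infinite codimension. Vectors orthogonal to this range are called *seeds*. Define

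$$\Gamma_c(y)\triangleq\iota(c\otimes\Phi(y)),\qquad \mathfrak f_c(y)\triangleq\langle y,\Gamma_c(y)\rangle .$$

In a *program*, client $i$ evaluates $\nabla\mathfrak f_i$ finitely many times per round. Each evaluation point is a linear combination of seeds, answers from earlier rounds, and that client's earlier answers. The output is a linear combination of seeds and all answers.

**Proposition 1.** *If $x$ is a limit of outputs of $R$-round programs, then $V_R\ge\mathfrak f_0(x)$.*

The proof is in Appx. C.1. To run a program on the actual functions, one replaces seeds by shared random vectors and gradients by central differences. Since limits are allowed, clients may also use Hessian-vector products.

### 3.2 The Challenge of Heterogeneity

In this limit, a new direction obtained from $k$ successive Hessian-vector products on client $i$ carries the tensor $c_i^{\otimes k}$. The centralized direction carries $c_0^{\otimes k}$. The next result (proof in Appx. C.2) measures how much of the latter the server can recover. We use the convention $0^0=1$.

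**Proposition 2.** *The projection of $c_0^{\otimes k}$ onto the span of $c_1^{\otimes k},\dots,c_N^{\otimes k}$ is*

$$\pi_k=\omega_k\sum_{i=1}^N c_i^{\otimes k},\qquad \omega_k\triangleq\frac{\rho^k}{1+(N-1)\chi^k}.$$

*Its squared norm $\gamma_k\triangleq N\rho^k\omega_k$ satisfies*

$$\frac1{1+N^{k/\Lambda-1}}\le\gamma_k\le N^{1-k/\Lambda}.\tag{1}$$

A single client loses the centralized direction at the rate $\rho^k$. The errors of different clients largely cancel, so the server can undo this decay until $k$ reaches about $\Lambda$.

Two challenges remain. **(A)** An algorithm must use the recovered directions without wasting the parts that it fails to recover. **(B)** A lower bound must exclude every other use of the queries, including nonlinear surrogates.

## 4 FedAL Algorithm

FedAL addresses **(A)** by moving in mutually orthogonal directions and storing the part of the global gradient that it has not yet used. It maintains a point $y$, a subspace $S$ of explored directions, and a stored gradient $s$.

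> **Algorithm 1: FedAL**
>
> **Input:** a depth $\ell\ge1$ and numbers $0<u_0<\dots<u_R=1$ and $g_1,\dots,g_R>0$.
>
> **Round 0.** Set $y=0$, $S=\{0\}$ and $s=\sqrt{u_0}\,\nabla\mathfrak f_0(0)$.
>
> **For each round $r=1,\dots,R$:**
>
> 1. *Server.* Choose $\theta,\beta>0$ with $\theta^2=u_{r-1}\ln(u_r/u_{r-1})/g_r$ and $\beta^2=g_r/\sum_{k<\ell}\gamma_k\theta^{2k}$. In the span of $s$ and a fresh seed, choose a unit vector $q$ with $\langle q,s\rangle=\beta$.
> 2. *Client $i$.* Evaluate $\nabla\mathfrak f_i(y)$. Starting from $q_{i,0}=q$, compute the Lanczos vectors $q_{i,1},\dots,q_{i,\ell}$ of $\nabla^2\mathfrak f_i(y)$ compressed to $S^\perp$. Upload the results.
> 3. *Server.* Let $\bar q_k=\omega_k\sum_iq_{i,k}$, and update in this order:
>
> $$\begin{aligned}s&\leftarrow\sqrt{u_{r-1}}\,(1-Q_S)\nabla\mathfrak f_0(y)-\beta q+\beta\theta^\ell\bar q_\ell,\\ y&\leftarrow y+\beta u_{r-1}^{-1/2}\textstyle\sum_{k<\ell}\theta^{k+1}\bar q_k,\\ S&\leftarrow S+\operatorname{span}\{q_{i,k}:i\le N,\ k<\ell\}.\end{aligned}$$
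>
> **Output:** $y$.

Sums over $k<\ell$ start at $0$, and the server obtains $\nabla\mathfrak f_0$ as $(N\rho)^{-1}\sum_i\nabla\mathfrak f_i$. Step 1 needs $\beta\le|s|$, which our choice of inputs will guarantee. For many clients and $k$ well below $\Lambda$, the vector $\bar q_k$ is roughly $\rho^{-k}$ times the average of the $k$-th local directions. Deeper local steps are thus amplified more.

## 5 Theoretical Analysis

### 5.1 Convergence Analysis

**Theorem 1.** *For every $\ell\ge1$,*

$$\limsup_{R\to\infty}R(2-V_R)\le\frac4{L_-(\ell)},\qquad L_-(\ell)\triangleq\frac{\sum_{k<\ell}\gamma_k}{2-\gamma_\ell}.$$

The proof is in Appx. C.3. Since $\gamma_0=\gamma_1=1$, one local step gives the rate $4/R$. While $\gamma_\ell$ remains close to one, $\ell$ local steps improve this rate by a factor of almost $\ell$.

### 5.2 Lower Bound for All Algorithms

**Theorem 2.** *For every $\ell$ with $\gamma_\ell<1$,*

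$$\liminf_{R\to\infty}R(2-V_R)\ge\frac4{L_+(\ell)},\qquad L_+(\ell)\triangleq\frac{\ell+1}{(1-\sqrt{\gamma_\ell})^2}.$$

*This remains true if a query may be any linear functional of $f_i$ with prior variance at most one.*

The proof, in Appx. C.4, resolves **(B)**. The theorem covers FZooS with any number of random features, as long as it uses $O(d)$ queries. It also covers first-order methods with any bounded number of noisy gradient calls.

### 5.3 Round Complexity

**Theorem 3 (main result).** *For all $N\ge2$, $G\in(0,N-1]$ and $\sigma>0$, we have $V_R\uparrow2$ and*

$$\frac15\cdot\frac{\ln(1+G)}{\ln N}\le\liminf_{\epsilon\to0}\epsilon R(\epsilon)\le\limsup_{\epsilon\to0}\epsilon R(\epsilon)\le16\cdot\frac{\ln(1+G)}{\ln N}.$$

*If $N\to\infty$ and $\ln(1+G)=o(\ln N)$, both limits equal $(4+o(1))\ln(1+G)/\ln N$.*

The proof is in Appx. C.5. The theorem has three consequences. ***(a)*** The cost of heterogeneity is linear in $G$ when $G$ is small and logarithmic when it is large. ***(b)*** For independent clients, no gradient correction saves more than a constant factor over one local step. ***(c)*** At fixed heterogeneity, adding clients reduces the number of rounds. This gain does not come from averaging observation noise, since the bounds do not depend on $\sigma$.

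The gain in *(c)* continues down to a single round (proof in Appx. C.6).

**Theorem 4.** *For every fixed $G>0$, $V_1\to2$ as $N\to\infty$.*

## 6 Conclusion and Discussion

Under a squared exponential prior, a communication round is worth about $\ln N/\ln(1+G)$ local steps. FedAL attains this depth, and no surrogate or correction exceeds it by more than a constant factor.

The results have three limitations. Firstly, they are asymptotic: $d\to\infty$ precedes $\epsilon\to0$, and we do not optimize the constant in the $O(d)$ query budget. Secondly, the lower bound uses $\sigma>0$ and this particular kernel. Thirdly, $2$ is the best value attainable with $O(d)$ queries, and we make no claim of reaching the global optimum. The exact constant for a fixed number of clients remains open.

## References

[1] Y. Shu, X. Lin, Z. Dai, and B. K. H. Low. Federated zeroth-order optimization using trajectory-informed surrogate gradients. arXiv:2308.04077, 2023.

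[2] W. Fang, Z. Yu, Y. Jiang, Y. Shi, C. N. Jones, and Y. Zhou. Communication-efficient stochastic zeroth-order optimization for federated learning. *IEEE Trans. Signal Process.*, 2022.

[3] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *Proc. AISTATS*, 2017.

[4] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *Proc. ICML*, 2020.

[5] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *Proc. NeurIPS*, 2015.

[6] B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. In *Proc. NeurIPS*, 2020.

[7] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. In *Proc. NeurIPS*, 2022.

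[8] E. Dobriban and Y. Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *JMLR*, 2020.

[9] D. Jhunjhunwala, S. Wang, and G. Joshi. FedExP: Speeding up federated averaging via extrapolation. In *Proc. ICLR*, 2023.

[10] K. Wu, K. Kim, R. Garnett, and J. R. Gardner. The behavior and convergence of local Bayesian optimization. In *Proc. NeurIPS*, 2023.

[11] F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 2026. arXiv:2410.09973.

[12] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.

[13] A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.

[14] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.

[15] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

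[16] D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 1991.

[17] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

## Appendix A Related Work

**Federated Optimization.** The GP model of the clients comes from [1]. Its non-convex guarantee concerns stationarity, so it is not directly comparable to ours. Worst-case round lower bounds under heterogeneity appear in [5, 6, 7] for span-restricted or zero-respecting algorithms. Scaling up an average of local solutions is used in distributed ridge regression [8] and in server extrapolation [9]. FedAL uses a different scale at each local depth.

**Optimization of Gaussian Fields.** Wu et al. [10] observed that local search finds very good values on GP samples. Benning and Döring [11] proved that gradient span algorithms have deterministic limits on such samples. Prop. 1 is a result of this type for several correlated fields. Orthogonal incremental steps come from spin glass optimization [12, 13]. Our value $2$ is the spherical threshold $\int_0^Q\sqrt{\xi''}$ for $\xi(q)=e^{q-Q}$ as $Q\to\infty$. Huang and Sellke [14] proved that such thresholds are optimal among Lipschitz algorithms for even models. These works do not study communication.

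**Proof Techniques.** We use adaptive Gaussian conditioning as in [15], the representation of Gaussian matrices by creation operators [16], and an energy increment argument in the style of [17].

## Appendix B Calculus for the Squared Exponential Kernel

For a subspace $A$, let $\mathcal H_A$ be the closed span of $\{\Phi(y):y\in A\}$, with projection $\Pi_A$. A function is orthogonal to $\mathcal H_A$ exactly when it vanishes on $A$. For a vector $e$, write $e\psi$ for the function $x\mapsto\langle e,x\rangle\psi(x)$.

In any orthonormal coordinates, the functions $x^me^{-|x|^2/2}/\sqrt{m!}$, over multi-indices $m$, form an orthonormal basis of $\mathcal H$. This gives the following facts for $y\in A$, $\psi,\psi'\in\mathcal H_A$ and $e,v,z\perp A$.

**(K1)** We have $e\psi\in\mathcal H_{A+\mathbb Re}\ominus\mathcal H_A$, $\langle e\psi,v\psi'\rangle=\langle e,v\rangle\langle\psi,\psi'\rangle$, and $e\Phi(y)=\partial_e\Phi(y)$.

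**(K2)** If $u'=u\exp(|z|^2)$, then

$$\sqrt{u'}\,\Phi(y+z)=\sqrt u\,\Phi(y)+\sqrt u\,z\Phi(y)+\zeta .$$

The remainder $\zeta$ is orthogonal to $\mathcal H_A$ and to every $e\psi$. Moreover,

$$\|\zeta\|^2=u'-u-u\ln(u'/u)\le(u'-u)^2/u'\le4(\sqrt{u'}-\sqrt u)^2.$$

**(K3)** We have $\partial_e\partial_v\Phi(y)=ev\Phi(y)-\langle e,v\rangle\Phi(y)$. For orthonormal $e_j\perp A$, the functions $e_je_k\Phi(y)$ with $j<k$ and $e_je_j\Phi(y)/\sqrt2$ are orthonormal.

We write $f_c(x)=W_c(\Phi(x))$, where $W_c(\psi)=W(c\otimes\psi)$ and $W$ is an isonormal Gaussian process. We use the following standard conditioning rule. Suppose that $W$ is observed at finitely many adaptively chosen vectors. Its values at their Gram–Schmidt orthonormalization are then independent standard Gaussians. Given the observations, $W$ remains isonormal on the orthogonal complement of their span.

## Appendix C Theoretical Analyses

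### C.1 Proof of Proposition 1

By continuity, it suffices to treat the output of one program. List its evaluations in an admissible order. Apply Gram–Schmidt first to its seeds and then to the vectors $\Gamma_i(y)$ of its evaluations, obtaining $v_1,\dots,v_m$. Let $S_k=\operatorname{span}(v_1,\dots,v_k)$.

By induction, each evaluation point lies in the current span, and each non-seed $v_k$ equals $\iota(\psi_k)$ for orthonormal $\psi_k\in\mathbb R^N\otimes\mathcal H_{S_{k-1}}$. Indeed, if $y\in S_k$ and $e\perp S_k$, then $\langle y,\iota(c\otimes e\Phi(y))\rangle=0$ by (K1). Hence

$$\nabla\mathfrak f_c(y)-\Gamma_c(y)\in S_k.\tag{2}$$

**Coupling.** We build a random isometry $v\mapsto\tilde v$ from $S_m$ to $\mathbb R^d$. Map the seeds to a uniformly random orthonormal family. For each other $k$, transport $\psi_k$ to $\tilde\psi_k$ using the isometry built so far. Define $\xi_k\in\tilde S_{k-1}^\perp$ by $\langle e,\xi_k\rangle=W(e\tilde\psi_k)$ for $e\perp\tilde S_{k-1}$, and put $\tilde v_k=\xi_k/|\xi_k|$.

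By (K1), these measurements are orthonormal and orthogonal to all earlier ones. So $\xi_k$ is conditionally standard Gaussian on $\tilde S_{k-1}^\perp$. In particular, $|\xi_k|/\sqrt d\to1$ and $\|\tilde v_k\|_\infty\to0$ in probability.

For $y\in S_m$, the conditional mean of $f_c(\tilde y)$ is

$$\sum_k|\xi_k|\,\langle v_k,y\rangle\langle v_k,\Gamma_c(y)\rangle,$$

where the sum is over non-seed indices. Values and unit directional derivatives have conditional variance at most one. Thus $f_c(\tilde y)/\sqrt d\to\mathfrak f_c(y)$, and likewise for derivatives along $S_m$.

For an evaluation $(i,y)$ of the program, $c_i\otimes\Phi(y)$ is a combination of the $\psi_k$. For $e\perp\tilde S_m$, the derivative $\partial_ef_i(\tilde y)$ is therefore a combination of the numbers $\langle e,\xi_k\rangle=0$. With (2), this shows that $\nabla f_i(\tilde y)/\sqrt d$ is within $o(1)$ of the image of $\nabla\mathfrak f_i(y)$, in probability.

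**Noisy implementation.** Let $D_hf_i$ be the vector of central differences with step $h$. On any ball of fixed radius about $0$, with probability tending to one,

$$\sup|\nabla f_i|+\sup\|\nabla^2f_i\|_{\rm op}\le C\sqrt d,\qquad\sup|D_hf_i-\nabla f_i|\le Ch^2\sqrt d.$$

To see this, write each quantity as the supremum of a Gaussian process indexed by a point and at most two unit vectors. The spectral measure of $k$ is $\mathcal N(0,I)$, and $\sin(h\omega)/h-\omega$ is odd with modulus at most $h^2|\omega|^3/6$. So the canonical metrics are at most $C$ and $Ch^2$ times the Euclidean metric, respectively. Dudley's bound and Gaussian concentration give the claim.

Run the program with $D_hf_i/\sqrt d$ in place of $\nabla\mathfrak f_i$, averaging each query $M$ times. Stop and output $0$ if a point leaves $\mathcal X$ or a sufficiently large fixed ball. By induction, with probability tending to one, every computed vector is within $C(h^2+\sigma/(h\sqrt M))+o(1)$ of its ideal image. For small $h$ and large $M$, the run therefore stays in the domain and uses $O(d)$ queries.

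Finally, the supremum of $|F|/\sqrt d$ on the ball is bounded in $L^2$, so we may take expectations. Letting $M\to\infty$ and then $h\to0$ concludes the proof. ∎

### C.2 Proof of Proposition 2

For each $i\ge1$, we have $\langle\pi_k,c_i^{\otimes k}\rangle=\rho^k=\langle c_0^{\otimes k},c_i^{\otimes k}\rangle$. So $\pi_k$ is the projection, and its squared norm is $N\rho^k\omega_k$. The bounds (1) follow from $0\le\chi\le\rho^2$ and $N\rho^{2k}=N^{1-k/\Lambda}$. ∎

### C.3 Proof of Theorem 1

**One round.** Let $\mathcal D(S)$ be the sum of the seed space and $\iota(\mathbb R^N\otimes\mathcal H_S)$. Before round $r$, with $u=u_{r-1}$, we maintain

$$y\in S\subset\mathcal D(S),\qquad \sqrt u\,(1-Q_S)\Gamma_0(y)=s+p,\qquad s\perp p,\qquad s,p\in\mathcal D(S)\ominus S.\tag{3}$$

Initially $p=0$. As in (2), $\Gamma_0(y)$ and $\nabla\mathfrak f_0(y)$ have the same projection onto $S^\perp$. The fresh seed is orthogonal to all previous vectors, so $q\in\mathcal D(S)\ominus S$ and $q\perp p$.

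For $v\perp S$, put $T_cv=\iota(c\otimes v\Phi(y))$. Extend $T_{c^1\otimes\cdots\otimes c^k}=T_{c^1}\cdots T_{c^k}$ linearly to all tensors. By (K1), $T_c^*T_{c'}=\langle c,c'\rangle$, and the range of $T_c$ is orthogonal to $\mathcal D(S)$. Hence $\tau\mapsto T_\tau q$ is an isometry, and tensors of different orders give orthogonal vectors.

By (K3), the compressed Hessian in step 2 is $T_i+T_i^*-\mathfrak f_i(y)$. Therefore $q_{i,k}=T_i^kq$ and $\bar q_k=T_{\pi_k}q$. The step $z$ added to $y$ satisfies

$$|z|^2=\theta^2g_r/u=\ln(u_r/u).$$

Now (K2) gives

$$\sqrt{u_r}\,\Gamma_0(y+z)=\sqrt u\,\Gamma_0(y)+\beta\sum_{k=1}^\ell\theta^k\bar q_k+p',$$

where

$$p'\triangleq\beta\sum_{k=1}^\ell\theta^kT_{c_0\otimes\pi_{k-1}-\pi_k}q+\iota(c_0\otimes\zeta).$$

The tensor $c_0\otimes\pi_{k-1}-\pi_k$ is orthogonal to every $c_i^{\otimes k}$ with $i\ge1$, and its squared norm is $\gamma_{k-1}-\gamma_k$. So $p'$ is orthogonal to $\mathcal D(S)$ and to all $q_{i,k}$, and

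$$|p'|^2\le\beta^2\sum_{k=1}^\ell\theta^{2k}(\gamma_{k-1}-\gamma_k)+\frac{(u_r-u)^2}{u_r}.\tag{4}$$

It follows that (3) holds after the update, with $p'$ in place of $p$. The component of $\sqrt{u_r}\,\Gamma_0(y+z)$ in the newly explored directions is $\sqrt u\,z/\theta$, which has squared norm $g_r$.

Later steps are orthogonal to the new $S$. By (K2), $\Gamma_0$ at the output $x$ has this same component. Consequently, before round $r$ we have $|s|^2+|p|^2=u_{r-1}-\sum_{j<r}g_j$, and

$$\mathfrak f_0(x)=\sum_{r=1}^R\sqrt{g_r\ln(u_r/u_{r-1})}.\tag{5}$$

**Choice of inputs.** Fix $a>1/L_-(\ell)$ and a smooth $\varphi$ on $[0,1]$ with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi'>0$. For a large constant $K$, let

$$h=\frac1{R+K},\qquad Y=\varphi^4,\qquad U(t)=Y((t+K)h).$$

Set $u_r=U(r)$ and $g_r=U(r-a)-U(r-1-a)$.

On intervals of bounded length, $U$ and $U'$ vary by factors $1+O(1/K)$, uniformly in $R$. Hence $\theta=1+O(1/K)$. By (4) for the previous round, in round $r$ we have

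$$\beta^2+|p|^2\le\frac{1+O(1/K)}{L_-(\ell)}\,U'(r).$$

On the other hand,

$$|s|^2+|p|^2\ge U(r-1)-U(r-1-a)=(a+O(1/K))\,U'(r).$$

For large $K$, we therefore have $\beta\le|s|$ in every round, as required.

**Value.** Apply Cauchy–Schwarz to each term of (5). Then expand, using $Y'\asymp t^3$, $Y''=O(t^2)$ and $Y'''=O(t)$:

$$\mathfrak f_0(x)\ge\int_{Kh}^1\sqrt{\frac{Y'(t)\,Y'(t-ah)}{Y(t)}}\,dt=2-\frac{ah}2\int_0^1\frac{Y''}{\sqrt Y}+o(h).$$

Integration by parts gives $\int_0^1Y''/\sqrt Y=4\varphi'(1)+8\int_0^1\varphi'^2$. This is arbitrarily close to $8$ if $\varphi$ is nearly the identity and flattens just before $1$. FedAL uses $R+1$ rounds, so Prop. 1 and $a\downarrow1/L_-(\ell)$ conclude the proof. ∎

### C.4 Proof of Theorem 2

We show that every algorithm approximately exhibits the structure of Sec. 3.1. We then bound the progress that this structure permits in one round.

Fix $N,\chi,\sigma,\ell,R,\alpha$ and a small $\delta>0$. Condition on the shared seed, and pad the algorithm so that each client makes $\lceil\alpha d\rceil$ queries in every round.

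We write $\approx$ and $\lesssim$ for equality and inequality up to an additive error that vanishes as $d\to\infty$ and then $\delta\to0$, uniformly over algorithms. Constants $C$ do not depend on $d$ or $\delta$. All events below fail with probability at most $\exp(-d^{\Omega(1)})$.

#### C.4.1 An Observer and a Sequence of Subspaces

List the queries round by round. Query $t$ is a vector $\vartheta_t\in\mathcal H$ with $\|\vartheta_t\|\le1$. Enlarge $\mathcal H$ by orthonormal noise directions $n_t$, so that the answer to client $i$ is $W_i(\vartheta_t+\sigma n_t)$. For the analysis, an observer sees $W_c(\vartheta_t+\sigma n_t)$ for *all* $c$.

Cut the list into $B\le C/\delta$ blocks of at most $\delta d$ queries, each within one round. Let $\mathcal F_b$ be the observer's information after block $b$. Let $P_b$ project onto the span of the vectors observed by then, with $P_0=0$. Define $\mu_b^c$ by

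$$\langle\mu_b^c,\psi\rangle=W_c((P_b-P_{b-1})\psi).$$

Gaussian concentration gives $\|\mu_b^c\|^2\le2\delta d$ for all unit $c$. The posterior mean of $f_0$ is $\mu=\sum_{b\le B}\mu_b^{c_0}$. The Gram matrix of the noisy queries is at least $\sigma^2I$, so

$$\|P_b\psi\|^2\le\sigma^{-2}\sum_{t\text{ in blocks}\le b}\langle\vartheta_t,\psi\rangle^2\qquad(\psi\in\mathcal H,\ b\le B).\tag{6}$$

**Regular subspaces.** Let $\Pi'_A$ project onto the closed span of $\{\partial_eΦ(y):y\in A,\ e\in\mathbb R^d\}$, and let $\eta_b=2^{-b}\delta$. We build $\mathcal F_b$-measurable subspaces $\{0\}=A_0\subset A_1\subset\cdots$ of $\mathbb R^d$.

To obtain $A_b$, start from $A_{b-1}$ and insert any prescribed vectors. For $b\le B$, the only such vector is $\hat x$, at $b=B$. Then keep adding triples of vectors as long as a triple raises

$$\sum_{c\text{ in an orthonormal basis}}\|\Pi_A\mu_b^c\|^2+\operatorname{tr}(P_b\Pi'_A)$$

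by more than $\eta_b^2d$. This potential is at most $(2N+b)d$, so $\dim A_b$ is bounded independently of $d$. The potential is lower semicontinuous in the triple. It therefore suffices to search rational triples, which ensures measurability.

For $\psi\in\mathcal H_A$, define the operator $K_A(\psi):e\mapsto((1-Q_A)e)\psi$. Its norm is at most $\|\psi\|$. Suppose that $A'$ extends $A_b$ by at most three vectors, $\psi\in\mathcal H_{A'}\ominus\mathcal H_{A_b}$, $A\supset A'$ and $|c|=1$. The stopping rule gives

$$|\langle\mu_b^c,\psi\rangle|\le\eta_b\sqrt d\,\|\psi\|,\qquad\|P_bK_A(\psi)\|_{\rm HS}\le\eta_b\sqrt d\,\|\psi\|.\tag{7}$$

For the second bound, take $e\perp A'$. Then $e\psi$ lies in the range of $\Pi'_{A'}$ and has zero gradient on $A_b$. So it lies in the range of $\Pi'_{A'}-\Pi'_{A_b}$.

Write $Q_b=Q_{A_b}$ and $\Pi_b=\Pi_{A_b}$, with $Q_{-1}=\Pi_{-1}=0$. Subscripts on vectors and functions denote increments:

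$$e_b=(Q_b-Q_{b-1})e,\qquad\psi_b=(\Pi_b-\Pi_{b-1})\psi.$$

Symbols such as $\psi_{<b}$ denote partial sums.

**Fixing the output.** Measurably choose orthonormal bases of the spaces $A_b\ominus A_{b-1}$, padded with zeros to deterministic lengths. Round the coordinates of $\hat x$ to multiples of $1/d$. This changes $\mu(\hat x)$ by $o(1)$ and leaves polynomially many possible coordinate lists.

By a union bound, we may fix one list. Let $x\in A_B$ be the resulting point. Then $y_b\triangleq Q_bx$ is $\mathcal F_b$-measurable. With $u_b\triangleq\exp(-|x-y_b|^2)$, (K2) gives $\Pi_b\Phi(x)=\sqrt{u_b}\,\Phi(y_b)$.

**The operators.** For an operator $X$ on $\mathbb R^d$, define $W_c(X)\in\mathbb R^d$ by $\langle e,W_c(X)\rangle=W_c(Xe)$. Our substitute for $\iota$ is

$$I_c(\psi)\triangleq d^{-1/2}\sum_bW_c\big((1-P_b)K_{A_b}(\psi_b)\big).$$

For a base index $j\le B$ and $y=y_j$, define

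$$T_cv\triangleq I_c(v\Phi(y)),\qquad\langle e,H_cv\rangle\triangleq d^{-1/2}W_c(ev\Phi(y))\qquad(e,v\perp A_j).$$

To iterate these maps, the observer continues for $\ell+1$ stages after the algorithm ends. Each stage treats every $j\le B$ and every current basis vector $v\perp A_j$. The observer measures $W_c(ev\Phi(y_j))$ exactly, for all $c$ and all $e\perp A_j$. These $O(d)$ measurements are cut into blocks and regularized as above. At the last block of the stage, the vectors $T_cv$ and $H_cv$ are known, and they are inserted as prescribed vectors.

Let $A_*$ be the final subspace, and write $K=K_{A_*}$. Both $\dim A_*$ and the total number of blocks are bounded independently of $d$.

#### C.4.2 Approximate Identities

**Lemma C.1.** *Let $j\le j'\le B$, let $c,c'$ be unit vectors, and let $e,v\in A_*\ominus A_j$ have norm at most one. Let each of $\psi,\psi'$ have the form $\Phi(y_b)$ or $v\Phi(y_j)$. The following hold uniformly over these choices.*

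*(a) $I_c(\psi_b)\perp A_b$ for every $b$.*

*(b) $\langle I_c(\psi),I_{c'}(\psi')\rangle\approx\langle c,c'\rangle\langle\psi,\psi'\rangle$.*

*(c) $\mu(x)/\sqrt d\approx\langle x,I_0(\Phi(x))\rangle$.*

*(d) $\langle e,H_cv\rangle\approx\langle e,T_cv\rangle+\langle T_ce,v\rangle$, and $\|H_c\|_{\rm op}\le C$.*

*(e) $|Q_{j'}T_cv|^2\lesssim d^{-1}\|P_{j'}K(v\Phi(y_j))\|_{\rm HS}^2$.*

*(f) If $c\perp c_i$, and $M$ is a given matrix determined by $\mathcal F_j$ and $W_i$, then $|MT_cv|\le o(1)\|M\|_{\rm HS}$.*

*Proof.* Given $\mathcal F_b$, the process $W_c\circ(1-P_b)$ is centered Gaussian. Let $\xi,X,X'$ be $\mathcal F_b$-measurable and bounded in norm, and let $M$ be an $\mathcal F_b$-measurable matrix. Gaussian concentration gives

$$W_c((1-P_b)\xi)=o(\sqrt d),\qquad|MW_c((1-P_b)X)|\le d^{1/4}\|M\|_{\rm HS},\tag{8}$$

$$\langle W_c((1-P_b)X),W_{c'}((1-P_b)X')\rangle=\langle c,c'\rangle\operatorname{tr}(X^*(1-P_b)X')+o(d).\tag{9}$$

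Each $\psi_b$ is a combination, with bounded coefficients, of boundedly many $\mathcal F_b$-measurable functions. These are $(1-\Pi_{b-1})\Phi(y_b)$ and the functions $v\Phi(y_j)$ for basis vectors $v$ of level $b$. We apply (8) and (9) to these functions and extend by linearity, which gives uniformity.

*(a)* The operator $K_{A_b}(\psi_b)$ vanishes on $A_b$.

*(b)* For two levels $b'\le b$, split the level-$b'$ vector into its $\mathcal F_b$-measurable part and its fresh part. Applying (8) and (9), and summing over levels, yields

$$\langle I_c(\psi),I_{c'}(\psi')\rangle=\langle c,c'\rangle\,d^{-1}\operatorname{tr}(X_\psi^*X_{\psi'})+o(1),\qquad X_\psi\triangleq\sum_b(1-P_b)K(\psi_b).$$

Replacing $K_{A_b}$ by $K$ here is a change of bounded rank. Next,

$$K(\psi)-X_\psi=\sum_{b\ge1}(P_b-P_{b-1})K(\psi_b+\psi_{>b}).$$

The summands have orthogonal ranges. Since $P_b-P_{b-1}$ has rank at most $\delta d$, (7) bounds the Hilbert–Schmidt norm of summand $b$ by $\sqrt{\delta d}\,\|\psi_b\|+\eta_b\sqrt d$. Thus $\|K(\psi)-X_\psi\|_{\rm HS}^2\le4\delta d$, and (K1) gives (b).

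*(c) and (d).* Let $\xi$ be $\Phi(x)$ or $ev\Phi(y_j)$. In $\langle\mu_b^c,\xi\rangle$, the part $\xi_{<b}$ is negligible by (8), and the part $\xi_{>b}$ is negligible by (7). The part of $W_c(\xi)$ that is never observed is also negligible by (8). Since $\sum_b\eta_b\le\delta$,

$$d^{-1/2}W_c(\xi)\approx d^{-1/2}\sum_b\langle\mu_b^c,\xi_b\rangle.\tag{10}$$

Similarly, the definition of $I_c$ gives

$$\sqrt d\,\langle e,I_c(\psi)\rangle=\sum_b\sum_{b'<b}\langle\mu_b^c,e_{>b'}\psi_{b'}\rangle+o(\sqrt d).$$

The levels of $e$ below $b$ are negligible by (8). The levels above $b$ combine into $e_{>b}\psi_{<b}$, which is negligible by (7). Therefore

$$\langle e,I_c(\psi)\rangle\approx d^{-1/2}\sum_b\langle\mu_b^c,e_b\psi_{<b}\rangle.\tag{11}$$

This argument also applies to $e=x$ and $\psi=\Phi(x)$, however large $|x|$ is. All products involved remain bounded, because $|x_{>b}|\sqrt{u_b}\le1$.

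For $\psi=\Phi(x)$, (K2) gives $\|\psi_b-x_b\psi_{<b}\|\le2(\sqrt{u_b}-\sqrt{u_{b-1}})$. These errors sum to at most $2$, while $\|\mu_b^c\|\le\sqrt{2\delta d}$. Also $W_0(\Phi(x))=\mu(x)+o(\sqrt d)$ by (8). So (10) and (11) give (c).

For $\xi=ev\Phi(y_j)$, we have

$$\xi_b=(e_bv_{<b}+v_be_{<b}+e_bv_b)\Phi(y_j).$$

By (K3), the last term contributes at most $2\sqrt\delta\sum_b|e_b||v_b|\le2\sqrt\delta$ to (10). Applying (11) twice gives the identity in (d).

Given $\mathcal F_j$, the mean of $H_c$ has norm at most $\sqrt{2/d}\,\|\sum_{b\le j}\mu_b^c\|\le C$. By (K3), its covariance is dominated by that of a GOE matrix with off-diagonal variance $1/d$. Such a matrix has norm at most $3$ except with exponentially small probability. Anderson's inequality transfers this bound to the centered part of $H_c$.

*(e)* By (a) and (7), we may assume $v\in A_{j'}$. Split $T_cv$ using $1-P_b=(P_{j'}-P_b)+(1-P_{j'})$. By (8), the second part is asymptotically orthogonal to the first part and to $A_{j'}$. By (9), its squared norm is

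$$|v|^2-d^{-1}\|P_{j'}K(v\Phi(y_j))\|_{\rm HS}^2+o(1).$$

Subtracting this from $|T_cv|^2\approx|v|^2$ bounds the first part and proves (e).

*(f)* The components of $W$ orthogonal to $c_i$ are independent of $W_i$. So (8) remains valid for $c\perp c_i$ after also conditioning on all of $W_i$. ∎

#### C.4.3 The Depth of One Round

The next lemma is the only place where the restriction on communication is used.

**Lemma C.2.** *If blocks $j+1,\dots,j'$ belong to one round, then for $w\in A_{j'}\ominus A_j$ with $|w|\le1$,*

$$|Q_{j'}T_0^{\ell+1}w|\lesssim\sqrt{\gamma_\ell}\,|w|.$$

*Proof.* Define matrices on $A_j^\perp$ by $\langle e,M_tv\rangle=\langle\vartheta_t,ev\Phi(y_j)\rangle$. By (K3), $\|M_t\|_{\rm HS}^2\le2$. Let

$$\Sigma_i\triangleq\frac1{\sigma^2d}\sum_tM_t^2,$$

summing over the queries of client $i$ up to the end of this round. Then $\operatorname{tr}\Sigma_i\le C$. The client receives no messages during the round, so $\Sigma_i$ is determined by $\mathcal F_j$ and $W_i$. The same is true of $H_i$. By (6) and Lemma C.1(e),

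$$|Q_{j'}T_0v|^2\lesssim\sum_{i=1}^N|\Sigma_i^{1/2}v|^2.\tag{12}$$

Fix $i\ge1$ and a unit vector $c\perp c_i$. Consider $v^k=T_i^kT_cw'$, where $w'$ is obtained from $w$ by $T$-operators and at most $\ell$ operators are used in total. Parts (b) and (d) of Lemma C.1 give

$$H_iv^k\approx v^{k+1}+v^{k-1},\qquad v^{-1}\triangleq0.$$

Testing against $e\in A_*\ominus A_j$ suffices here, because the extra stages put both sides in that space.

Thus $v^k\approx U_k(H_i)T_cw'$, where $U_{-1}=0$, $U_0=1$ and $U_{k+1}(t)=tU_k(t)-U_{k-1}(t)$. Applying part (f) with $M=\Sigma_i^{1/2}U_k(H_i)$ shows that $\Sigma_i^{1/2}v^k\approx0$.

Define $T_\tau$ for tensors $\tau$ as in Appx. C.3. The orthogonal complement of $c_i^{\otimes\ell}$ has an orthonormal basis of product tensors $c_i^{\otimes k}\otimes c\otimes\tau'$ with $c\perp c_i$. Hence $\Sigma_i^{1/2}T_\tau w\approx0$ for every bounded $\tau\perp c_i^{\otimes\ell}$.

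Now take $\tau=c_0^{\otimes\ell}-\pi_\ell$, which has this property for every client. By (12), $Q_{j'}T_0T_\tau w\approx0$. By part (b), $|T_0T_{\pi_\ell}w|\approx\sqrt{\gamma_\ell}\,|w|$. Adding the two parts proves the lemma. ∎

#### C.4.4 Final Bound

Let $\Gamma=I_0(\Phi(x))$. By Lemma C.1(a),

$$|Q_b\Gamma|^2\le u_{b-1}\,|I_0(\Phi(y_{b-1}))|^2.$$

By part (b), we may rescale $\Gamma$ by a factor $\approx1$ so that $|Q_b\Gamma|^2\le u_{b-1}$ for all $1\le b\le B$. For $t\in(b-1,b]$, define

$$z(t)=x_b,\qquad m(t)=(Q_b-Q_{b-1})\Gamma,$$

$$u(t)=\exp\Big(-\int_t^B|z|^2\Big),\qquad\lambda(t)=u(t)-\int_0^t|m|^2.$$

Then $\lambda(t)\ge u(t)-u_{b-1}\ge0$. The quantity $\lambda$ measures the part of the gradient that the iterate has not yet used. We have

$$\langle z,m\rangle=\frac{\sqrt u\,|z|^2}2+\frac{|m|^2}{2\sqrt u}-\frac{|\sqrt u\,z-m|^2}{2\sqrt u}.$$

Integrate this identity, using $du=u|z|^2dt$ and integrating the second term by parts. The result is

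$$2-\langle x,\Gamma\rangle\ge D\triangleq\sqrt{u_0}+\frac14\int\lambda\,u^{-3/2}\,du+\frac12\int|\sqrt u\,z-m|^2\,dt.\tag{13}$$

Let $L=L_+(\ell)\ge1$. It remains to bound $D$ from below, and we may assume $D\le4/R$. Block $b$ contributes at least $(u_b-u_{b-1})^2/8$ to $D$. So $u_0$ and all increments $u_b-u_{b-1}$ are $O(R^{-1/2})$.

**Pieces.** Fix $\nu\in(0,\frac12)$, then a small $\kappa>0$, and let $R$ be large. Start from the first index with $u_b\ge\nu$, at which $u_b\le\nu+\kappa$. Cut the remaining blocks at the ends of rounds, and also whenever $u$ has grown by $\kappa$. This gives at most $R+1/\kappa$ pieces. Each lies within one round and increases $u$ by at most $2\kappa$.

Consider a piece $(j,j']$, and put

$$h=u_{j'}-u_j,\qquad E=\int_j^{j'}|\sqrt u\,z-m|^2\,dt,\qquad Q=Q_{j'}-Q_j,$$

$$w=\sqrt{u_j}\,Qx,\qquad p=\sqrt{u_j}\,(1-Q_j)I_0(\Phi(y_j)).$$

Below, $C_1$ depends only on $\ell$, $L$ and $\nu$. Since different blocks are orthogonal,

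$$h-C_1h^2\le|w|^2\le h,\qquad|w-Q\Gamma|\le\sqrt E+C_1h^{3/2}.$$

By Lemma C.1(a,b), $|p|^2\approx\lambda(j)$. Expanding $\Pi_{j'}\Phi(x)$ around $y_j$ with (K2), the same two parts give

$$|w-Q(p+T_0w)|\lesssim\sqrt E+C_1h.\tag{14}$$

**Unused gradient in a piece.** Define $s^0=0$ and $s^{k+1}=Q(p+T_0s^k)$. Parts (a) and (b) imply $\langle p,T_0s^k\rangle\approx0$. Hence $|s^{k+1}|^2\lesssim\lambda(j)+|s^k|^2$, and so $|s^{\ell+1}|^2\lesssim(\ell+1)\lambda(j)$.

By part (a), $T_0$ preserves orthogonality to $A_j$ and to $A_{j'}$. Therefore $(QT_0)^{\ell+1}w=QT_0^{\ell+1}w$. Iterating (14) and applying Lemma C.2 gives

$$(1-\sqrt{\gamma_\ell})\,|w|\lesssim\sqrt{(\ell+1)\lambda(j)}+C_1(\sqrt E+h).$$

Moreover, $\lambda'=|\sqrt u\,z|^2-|m|^2$, so $\lambda$ decreases by at most $2\sqrt{Eh}+E$ within the piece. Throughout the piece, we conclude that

$$\lambda(t)\gtrsim h/L-C_1\sqrt{Eh}-C_1h^{3/2}-E.$$

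**Summation.** Up to a vanishing error, the piece contributes to $D$ at least

$$\frac{h}{4u_{j'}^{3/2}}\Big(\frac hL-C_1\sqrt{Eh}-C_1h^{3/2}-E\Big)+\frac E2\ \ge\ (1-C_1\sqrt\kappa)\,\frac4L\,\big(u_{j'}^{1/4}-u_j^{1/4}\big)^2.$$

To obtain this, we absorbed the terms involving $E$ using $C_1h^{3/2}\sqrt E\le E/4+C_1^2h^3$ and the smallness of $\kappa$. We then used $u_{j'}^{1/4}-u_j^{1/4}\le h/(4u_j^{3/4})$.

The number of pieces is bounded independently of $d$ and $\delta$. Summing over them and applying Cauchy–Schwarz gives

$$D\gtrsim(1-C_1\sqrt\kappa)\,\frac4L\cdot\frac{\big(1-(\nu+\kappa)^{1/4}\big)^2}{R+1/\kappa}.$$

By Lemma C.1(c) and (13), the right-hand side also bounds $2-\mu(\hat x)/\sqrt d$ from below, up to a vanishing error. We have $\mathbb EF(\hat x)=\rho\,\mathbb E\mu(\hat x)$ and $\mathbb E\|\mu\|^2\le Cd$, so the failure events do not affect the limiting expectation.

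Let $d\to\infty$ and $\delta\to0$. The resulting bound and the required size of $R$ do not depend on $\alpha$, so the bound applies to $2-V_R$. Finally, let $R\to\infty$, $\kappa\to0$ and $\nu\to0$, in that order. ∎

### C.5 Proof of Theorem 3

For $\ell=\lfloor\Lambda\rfloor+1$, (1) gives $\gamma_k\ge\frac12$ for all $k<\ell$. Hence $L_-(\ell)\ge\Lambda/4$. For $\ell=\lceil3\Lambda\rceil$, it gives $\gamma_\ell\le N^{-2}\le\frac14$. Hence $L_+(\ell)\le4(3\Lambda+2)\le20\Lambda$.

The sequence $V_R$ is nondecreasing. So Thms. 1 and 2 imply $V_R<2$, $V_R\uparrow2$ and $R(\epsilon)\to\infty$. The stated bounds follow from

$$2-V_{R(\epsilon)}\le\epsilon<2-V_{R(\epsilon)-1}.$$

Now suppose that $N\to\infty$ and $\Lambda\to\infty$, and put $t=(\ln N)^{-1/2}$. Then $N^{-t}\to0$. By (1), both $L_-(\lfloor(1-t)\Lambda\rfloor)$ and $L_+(\lceil(1+t)\Lambda\rceil)$ equal $(1+o(1))\Lambda$. This gives the constant $4$. ∎

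### C.6 Proof of Theorem 4

For $c\in\mathbb R^N$ and fixed scalars $a_k$, define $y_0^c=0$, $e_{-1}^c=0$, and

$$e_k^c=\exp(|y_k^c|^2/2)\,\Gamma_c(y_k^c),\qquad y_{k+1}^c=y_k^c+a_k(e_k^c-e_{k-1}^c).$$

Then $\langle e_j^c,e_k^{c'}\rangle=\langle c,c'\rangle\exp\langle y_j^c,y_k^{c'}\rangle$. By induction, $\langle y_K^c,y_K^{c'}\rangle=\Psi(\langle c,c'\rangle)$ for a continuous function $\Psi$ that does not depend on $N$.

For $c=c_0$, the same induction shows that the increments of $e_k^c$ are orthogonal. Choose $a_k>0$ so that $|y_k^{c_0}|^2=kh$. As $h\to0$ with $Kh=J$ fixed,

$$\mathfrak f_0(y_K^{c_0})=e^{-J/2}\sum_{k<K}\sqrt h\,|e_k^{c_0}-e_{k-1}^{c_0}|\longrightarrow2(1-e^{-J/2}).$$

Fix $K$ and $h$ so that this value is as close to $2$ as desired.

By (2), client $i$ can compute $y_K^{c_i/\rho}$ within one round. Let $\bar y$ be the average of these vectors. Since $\langle c_i/\rho,c_0\rangle=1$,

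$$|\bar y-y_K^{c_0}|^2=\frac{\Psi(1+G)}N+\Big(1-\frac1N\Big)\Psi\Big(\frac\chi{\rho^2}\Big)-\Psi(1).$$

At fixed $G$, we have $\chi/\rho^2\to1$ as $N\to\infty$, so this distance tends to zero. The function $\mathfrak f_0$ is Lipschitz on bounded sets, uniformly in $N$. Prop. 1 therefore gives $\liminf_NV_1\ge2$, and Thm. 3 gives $V_1\le2$. ∎
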